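# Weighted Bipartite B-Matching with Transitive Conflicts: A Dichotomy and an Asymptotically Tight Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In conflict-aware weighted bipartite B-matching (CA-WBM), each user tolerates at most $\tau$ conflicting pairs among the items it receives. Chen et al. observed that conflicts are often transitive, and modelled this case by giving each group of items its own cap. This paper asks how hard CA-WBM itself is when conflicts are transitive and the threshold $\tau$ is kept.

We give a deterministic algorithm whose approximation ratio is always at least $11/13$, exceeds $1-1/\sqrt{2\tau}$ for $\tau\ge1$, and equals 1 for $\tau\le 2$. Earlier general methods give $1-1/e$. We also prove an asymptotically matching bound: unless P = NP, the best ratio achievable in polynomial time is $1-(1+o(1))/\sqrt{2\tau}$ as $\tau\to\infty$. Finally, for every fixed threshold and fixed user degree bound, we show that the problem is either polynomial-time solvable or APX-hard. For $\tau\ge 36$ the boundary has a closed form, and the polynomial side consists exactly of the cases in which the threshold amounts to a per-group cap.

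**Keywords:** Bipartite Graphs, Matchings, Diversity, Linear Programming, Hardness of Approximation

## 1. INTRODUCTION

Weighted bipartite B-matching (WBM) assigns items to users so as to maximise total weight, subject to a degree bound at every vertex. It is a standard model for recommendation and advertising. Its conflict-aware extension, CA-WBM [4], marks some pairs of items as too similar and allows user $u$ at most $\tau(u)$ such pairs.

Chen et al. [3] proved that CA-WBM is hard to approximate within $n^{1-\epsilon}$. They also noted that conflicts often form disjoint cliques, such as genres or households. For this setting they proposed GA-WBM-D, which caps the number of items a user receives from each group, and solved it in polynomial time.

The step from CA-WBM to GA-WBM-D makes two changes: conflicts become transitive, and one shared threshold is replaced by separate caps. The second change matters. Suppose that films conflict when they share a genre, and that $\tau=3$. A user may receive three westerns. It may instead receive two films from each of three genres. It may not receive three westerns and two comedies. No choice of caps expresses this rule, because repetition in one genre reduces what is allowed in the others.

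We make only the first change, and call the resulting problem *transitive CA-WBM* (T-WBM). It turns out to be easy for very small thresholds and almost perfectly approximable for large ones. Our contributions are as follows:

- For every $\epsilon>0$ and every sufficiently large fixed $\tau$, we prove that ratio $1-(1-\epsilon)/\sqrt{2\tau}$ is NP-hard, even with unit weights (Section 3).
- We give an algorithm that matches this bound asymptotically, including the leading constant, and never falls below $11/13$. A variant attains the optimal weight with $O(\sqrt\tau)$ extra conflicts per user, which is the best possible order unless P = NP (Section 4).
- We prove a dichotomy for all fixed pairs of threshold and user degree bound, with an explicit boundary for $\tau\ge36$ (Section 5).
- We extend the algorithm to separable convex measures of repetition. We also show that if the conflict graph is a star, then large thresholds do not bring the ratio close to 1 unless P = NP (Section 6).

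## 2. DEFINITIONS AND PRELIMINARIES

Let $G=((U,V),E,W)$ be a bipartite graph with *users* $U$, *items* $V$ and positive rational edge weights. Given $B:U\cup V\to\mathbb N=\{0,1,\dots\}$, a *B-matching* is a set $M\subseteq E$ with at most $B(a)$ edges at each vertex $a$. Approximation ratios are written as numbers at most 1. By *APX-hard* we mean that some constant ratio below 1 is NP-hard to achieve.

### 2.1 Transitive conflicts

The items are partitioned into groups $\mathcal V_1,\dots,\mathcal V_k$. A set with $n_i$ items from $\mathcal V_i$ has $\sum_i\binom{n_i}{2}$ *conflicts*.

> **Transitive CA-WBM (T-WBM)**
> Given $G$, $B$, the groups, and $\tau:U\to\mathbb N$, find a B-matching of maximum weight in which the items of each user $u$ have at most $\tau(u)$ conflicts.

We write OPT for the optimal weight. A set of items is *admissible* for $u$ if it respects both $B(u)$ and $\tau(u)$. In T-WBM$(\tau)$ all users have threshold $\tau$. In T-WBM$(\tau,L)$ they also all have degree bound $L$.

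For a threshold $\tau$, define
$$h=h(\tau)=\max\Big\{n:\tbinom n2\le\tau\Big\},\qquad r=\tau-\tbinom h2 .$$
Thus $h$ is the largest number of items that one group can contribute. We have $0\le r\le h-1$ and $|h-\sqrt{2\tau}|\le1$. Moreover, $h\ge3$ exactly when $\tau\ge3$.

### 2.2 Known results

THEOREM 1 (DINUR ET AL. [5]; BOUNDED DEGREE AS IN [8, THEOREM 5]). *For every $\epsilon\in(0,1/2)$ there is a $\Delta$ such that, given a hypergraph $(N,F)$ of maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases. Yes: some vertex cover has size at most $\epsilon|N|$. No: every vertex cover has size at least $(1-\epsilon)|N|$.*

THEOREM 2 (PETRANK [11]). *There is a $\gamma>0$ with the following property. Given disjoint $m$-element sets $X,Y,Z$ and triples $N\subseteq X\times Y\times Z$, with each element in one, two or three triples, it is NP-hard to distinguish the following cases. Yes: there are $m$ disjoint triples. No: at most $(1-\gamma)m$ triples are pairwise disjoint.*

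THEOREM 3 (SEE [13, CHAPTERS 39 AND 41]). *A nonempty, downward-closed family of subsets of a finite set is a matroid if and only if the following holds for all $I$ and all distinct $a,b,c\notin I$: when $I+a$ and $I+b+c$ belong to the family, so does $I+a+b$ or $I+a+c$. A maximum-weight common independent set of two matroids can be found in polynomial time from independence oracles.*

## 3. HARDNESS FOR T-WBM

We first describe a gadget shared by our reductions (Section 3.1). We then use it to limit the approximation ratio (Section 3.2) and the benefit of extra conflicts (Section 3.3).

### 3.1 A Covering Gadget

A *covering system* consists of a hypergraph $(N,F)$ with nonempty, possibly repeated edges, a partition of $N$ into *blocks*, and a quota $q(K)\in\{0,1\}$ for each block $K$. For $S\subseteq N$, put
$$\operatorname{cost}(S)=|\{f\in F:f\cap S=\emptyset\}|+\sum_K\max\{0,\,|S\cap K|-q(K)\}.$$
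We use two kinds of system.

**Type A.** Take a hypergraph from Theorem 1, with singleton blocks of quota 0. A vertex cover costs its size. Any $S$ becomes a vertex cover of size at most $\operatorname{cost}(S)$ if we add one vertex per missed edge. Hence the minimum cost is the minimum size of a vertex cover.

**Type B.** Take the triples $N$ of Theorem 2. The triples through an element of $X$ form a block of quota 1, and those through an element of $Y\cup Z$ form an edge. Every vertex has degree 2, every edge has size at most 3, and $|N|\le3m$. In the Yes case there is a vertex cover of cost 0.

In the No case, every $S$ costs at least $\gamma m/2$. To see this, discard surplus triples from $S$ to obtain $S'$ with at most one triple per block, so $|S'|\le m$. If $S'$ misses $y$ elements of $Y$ and $z$ elements of $Z$, then $y+z\le2\operatorname{cost}(S)$. Deleting $|S'|-(m-y)$ triples makes the $Y$-coordinates distinct. Deleting at most $|S'|-(m-z)$ more does the same for $Z$. At least $2m-|S'|-y-z\ge m-2\operatorname{cost}(S)$ disjoint triples remain, which proves the claim.

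Given a covering system and an integer $t\ge1$, we build a graph with user set $N$, unit weights, and three kinds of item:

- one *token* for each block $K$, adjacent to the users in $K$, with degree bound $|K|-q(K)$;
- $t$ *demands* for each edge $f$, adjacent to the users in $f$, with degree bound 1;
- some *anchors*, each adjacent to a single user, with degree bound 1.

Let $T$ be the sum of the item degree bounds, so $T\le|E|$. Each reduction will choose the anchors and the groups.

LEMMA 1. *(i) Suppose that, for every user, its anchors together with its token are admissible, and so are its anchors together with all its demands. Then every vertex cover $S$ yields a feasible solution of size $T-\operatorname{cost}(S)$.*

*(ii) Let $M\subseteq E$ respect the item degree bounds. Suppose that every user holding its token and all its anchors holds at most $\sigma$ demands, where $\sigma|f|<t$ for all $f\in F$. Then $|M|\le T-\min_S\operatorname{cost}(S)$.*

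PROOF. (i) Match every anchor, and give each demand of $f$ to a user in $f\cap S$. Give the token of $K$ to as many users of $K\setminus S$ as its bound allows. Its unused capacity is $\max\{0,|S\cap K|-q(K)\}$.

(ii) Let $S$ be the set of users that lack their token or an anchor. Let $\mu_K$ be the unused capacity of the token of $K$ plus the number of unmatched anchors of users in $K$. Then $|S\cap K|\le q(K)+\mu_K$. If $f\cap S=\emptyset$, at most $\sigma|f|<t$ demands of $f$ are matched, so one is unmatched. The total unused capacity, $T-|M|$, is therefore at least $\operatorname{cost}(S)$. □

### 3.2 A Bound on the Approximation Ratio

Fix $\tau\ge3$ and a covering system of maximum degree at most $\Delta$, where $t\Delta\le h-1$. By Gauss's theorem on triangular numbers, $r=\binom{p_1}2+\binom{p_2}2+\binom{p_3}2$ for some integers $1\le p_j\le1+\sqrt{2h}$. The *standard grouping* is as follows:

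- one group contains all tokens, and $h-1$ anchors of each user;
- three further groups contain $p_1$, $p_2$ and $p_3$ anchors of each user, respectively;
- each demand has its own group, which also contains one anchor of each user adjacent to it.

Each user's degree bound is set to its degree. A user holding all its anchors, $\theta\in\{0,1\}$ tokens and $s$ demands has exactly
$$\binom{h-1+\theta}{2}+r+s=\tau+s-(1-\theta)(h-1)\tag{1}$$
conflicts. Since $s\le t\Delta\le h-1$, Lemma 1(i) applies. Counting the edges at each user gives
$$T\le\big(h+3+3\sqrt{2h}+2t\Delta\big)|N|.\tag{2}$$

When $t\Delta$ is small, a user thus holds about $h$ items and must give up one of them to serve any demand. Theorem 1 makes it hard to tell whether almost no users or almost all users must do so.

THEOREM 4. *For every $\epsilon\in(0,1)$ and every sufficiently large fixed $\tau$, it is NP-hard to approximate T-WBM$(\tau)$ within $1-(1-\epsilon)/\sqrt{2\tau}$, even with unit weights.*

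PROOF. Apply Theorem 1 with $\epsilon/3$, which fixes $\Delta$. Let $\tau\ge3$ satisfy $h-1\ge\Delta$. Use the Type A system with $t=1$ and the standard grouping.

In the Yes case, Lemma 1(i) gives $\mathrm{OPT}\ge T-\epsilon|N|/3$. By (1), every feasible solution satisfies the hypothesis of Lemma 1(ii) with $\sigma=0$. So in the No case, $\mathrm{OPT}\le T-(1-\epsilon/3)|N|$.

The quotient of these two bounds is at most $1-(1-2\epsilon/3)|N|/T$. Since $\Delta$ does not depend on $\tau$, (2) gives $T/|N|\le(1+o(1))\sqrt{2\tau}$. For large $\tau$, the quotient is therefore below $1-(1-\epsilon)/\sqrt{2\tau}$. □

### 3.3 A Bound for Relaxed Thresholds

THEOREM 5. *Fix $\tau\ge3$. Unless P = NP, no polynomial-time algorithm for T-WBM$(\tau)$ always returns a B-matching of weight at least OPT with at most $\tau+\lfloor(h-3)/6\rfloor$ conflicts per user.*

PROOF. Use the Type B system with $t=\lfloor(h-1)/2\rfloor$ and the standard grouping. Put $\sigma=\lfloor(h-3)/6\rfloor$, so that $3\sigma<t$. In the Yes case $\mathrm{OPT}=T$, so the output has size $T$. In the No case, (1) and Lemma 1(ii) show that the output has size less than $T$. □

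## 4. APPROXIMATING T-WBM

We relax the problem to a linear program (Section 4.1), show how to round fractional solutions (Section 4.2), and combine the two steps (Section 4.3). The resulting ratio is
$$\rho(\tau)=1-\frac{\max\{h(\tau)-2,\,0\}}{2\tau+1}.$$

| $\tau$ | 0, 1, 2 | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $\rho(\tau)$ | 1 | 6/7 | 8/9 | 10/11 | 11/13 | 6/7 | 63/67 |

Table 1: The approximation ratio for some thresholds.

### 4.1 A Linear Program for T-WBM

For nonnegative integers $n$ and $j$,
$$\binom n2-\Big(jn-\binom{j+1}2\Big)=\frac{(n-j)(n-j-1)}2\ge0,\tag{3}$$
with equality when $n\in\{j,j+1\}$. Hence the convex function
$$\varphi(d)=\max_{j\in\{0,\dots,|V|\}}\Big(jd-\binom{j+1}2\Big)$$
agrees with $\binom d2$ on $\{0,\dots,|V|\}$.

For $x\in[0,1]^E$, let the *load* $d_{ui}(x)$ be the sum of $x$ over the edges between $u$ and $\mathcal V_i$. Let $P$ be the set of $x\in[0,1]^E$ that satisfy the degree bounds and
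$$d_{ui}(x)\le h(\tau(u))\quad\forall u,i,\qquad\quad\sum_i\varphi(d_{ui}(x))\le\tau(u)\quad\forall u.\tag{4}$$
Every feasible solution lies in $P$. With one auxiliary variable for each term $\varphi(d_{ui}(x))$, optimising over $P$ is a linear program of polynomial size.

### 4.2 Rounding by a Network Flow

Rounding each load to an adjacent integer is not enough, because the errors could accumulate over many groups. Following the sorting idea of Shmoys and Tardos [14], we also control their prefix sums.

LEMMA 2. *Let $y\in[0,1]^E$ be rational and satisfy the degree bounds. In polynomial time one can find a B-matching $M$ with $W(M)\ge\sum_eW(e)y_e$ such that the following holds at each user $u$. Number the groups so that the loads $z_i=d_{ui}(y)$ are nonincreasing, with ties broken by a fixed rule, and let $n_i$ be the corresponding counts in $M$. Then*

*(a) $\lfloor z_i\rfloor\le n_i\le\lceil z_i\rceil$ for all $i$;*

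*(b) $\sum_is_i(n_i-z_i)\le s_1$ whenever $s_1\ge\dots\ge s_k\ge0$, with strict inequality if $s_1>0$.*

PROOF. For each user $u$, create a path $\text{source}\to u_k\to u_{k-1}\to\dots\to u_1$. The arc entering $u_\ell$ has capacity $\lceil z_1+\dots+z_\ell\rceil$. Add an arc from $u_i$ to a new node $u_i'$, with lower bound $\lfloor z_i\rfloor$ and capacity $\lceil z_i\rceil$. For each edge $(u,v)$ with $v$ in the $i$th group, add an arc $u_i'\to v$ of capacity 1 and profit $W(u,v)$. Join each item $v$ to the sink with capacity $B(v)$.

The vector $y$ defines a feasible flow, and all bounds are integers. So an integral flow of at least the same profit can be found in polynomial time. It defines a B-matching, since $\lceil z_1+\dots+z_k\rceil\le B(u)$, and it satisfies (a).

The path capacities give $\delta_\ell:=\sum_{i\le\ell}(n_i-z_i)<1$ for every $\ell$. With $s_{k+1}=0$, summation by parts yields
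$$\sum_is_i(n_i-z_i)=\sum_\ell(s_\ell-s_{\ell+1})\,\delta_\ell .$$
The coefficients on the right are nonnegative and sum to $s_1$, which proves (b). □

### 4.3 An Approximation Algorithm for T-WBM

> **Algorithm 1: SCALE-AND-ROUND**
> **Input:** An instance of T-WBM
> **Output:** A feasible B-matching
> 1. Find $x\in P$ maximising $\sum_{(u,v)\in E}\rho(\tau(u))\,W(u,v)\,x_{uv}$.
> 2. Set $y_{uv}=\rho(\tau(u))\,x_{uv}$ for every edge.
> 3. Return the B-matching obtained from $y$ by Lemma 2.

THEOREM 6. *(i) Algorithm 1 runs in polynomial time and returns a feasible solution of weight at least $\min_u\rho(\tau(u))\cdot\mathrm{OPT}$. Here $\rho(\tau)\ge11/13$ for all $\tau$, $\rho(\tau)>1-1/\sqrt{2\tau}$ for $\tau\ge1$, and $\rho(\tau)=1$ for $\tau\le2$.*

*(ii) If $\rho$ is replaced by 1, the algorithm returns a B-matching of weight at least OPT in which each user $u$ has at most $\tau(u)+\max\{h(\tau(u))-2,0\}$ conflicts.*

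PROOF. Both weight bounds follow from Lemma 2, because an optimal solution lies in $P$.

Fix a user with threshold $\tau$, and let $\kappa$ be its number of conflicts in the output. If $h=1$, then (4) and Lemma 2(a) give $\kappa=0$. So assume $h\ge2$.

Let $\lambda$ be the scaling factor used at this user. Its loads under $y$ are $z_1\ge\dots\ge z_k$, and its loads under $x$ are $z_i/\lambda$. Put
$$j_i=\max\{\lceil z_i\rceil-1,0\},\qquad Q=\sum_i\binom{j_i+1}2 .$$
Then $h-1\ge j_1\ge\dots\ge j_k\ge0$, and Lemma 2(a) gives $n_i\in\{j_i,j_i+1\}$. In particular, $\kappa\le Q$. By the equality case of (3) and Lemma 2(b),
$$\kappa=\sum_ij_in_i-Q<\sum_ij_iz_i-Q+h-1 .$$
The inequality is strict also when $j_1=0$, since $h\ge2$.

By (4) and the definition of $\varphi$, we have $\tau\ge\sum_ij_iz_i/\lambda-Q$. That is, $\sum_ij_iz_i\le\lambda(Q+\tau)$. Substituting gives
$$\kappa<\tau+h-1-(1-\lambda)(Q+\tau).\tag{5}$$

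For $\lambda=1$, the integrality of $\kappa$ gives $\kappa\le\tau+h-2$, which proves (ii).

For $\lambda=\rho(\tau)$, suppose that $\kappa\ge\tau+1$. Then $Q\ge\tau+1$, so
$$(1-\lambda)(Q+\tau)\ge(1-\lambda)(2\tau+1)=h-2.$$
Now (5) gives $\kappa<\tau+1$, a contradiction. The output is therefore feasible.

It remains to bound $\rho$. For $\tau\le2$ we have $h\le2$ and $\rho=1$. For $h\ge3$,
$$1-\rho(\tau)\le\frac{h-2}{h^2-h+1}\le\frac2{13}.$$
The last inequality is equivalent to $(2h-7)(h-4)\ge0$, which holds for all integers. Finally, $h-2<\sqrt{2\tau}$ gives $1-\rho(\tau)<1/\sqrt{2\tau}$. □

Theorems 4 and 6 together give our main result.

THEOREM 7. *Assume P ≠ NP. Let $\alpha(\tau)$ be the supremum of the ratios achievable for T-WBM$(\tau)$ in deterministic polynomial time. Then*
$$\alpha(\tau)=1-\frac{1+o(1)}{\sqrt{2\tau}}\qquad(\tau\to\infty).$$

Theorem 6 also holds when the group caps of GA-WBM-D are imposed in addition to the thresholds. One adds the caps to $P$, and Lemma 2(a) preserves them.

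The constant $11/13\approx0.846$ is close to the limit of this relaxation. Take one user with $\tau=6$, unit weights, and groups of sizes 4 and 2. The optimum is 5, while $P$ allows the loads $(11/3,\,2)$. So no rounding can guarantee more than $15/17\approx0.882$ of the maximum weight over $P$.

## 5. T-WBM + FIXED DEGREE BOUNDS

Recommendation lists usually have a fixed length $L$. We now determine when T-WBM$(\tau,L)$ can be solved exactly. We prove a dichotomy (Section 5.1) and then locate its boundary (Section 5.2).

### 5.1 A Dichotomy

DEFINITION 1 (OBSTRUCTION). *An obstruction for $\tau$ is a finite set $I$ and distinct items $a,b,c\notin I$, all partitioned into groups, such that $I+a$ and $I+b+c$ have at most $\tau$ conflicts, while $I+a+b$ and $I+a+c$ have more. Its size is $|I|+2$. Let $\beta(\tau)$ be the least size of an obstruction, or $\infty$ if there is none.*

THEOREM 8. *T-WBM is solvable in polynomial time on instances where $B(u)<\beta(\tau(u))$ for every user $u$. For fixed $\tau$ and $L\ge\beta(\tau)$, T-WBM$(\tau,L)$ is APX-hard, even with unit weights.*

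PROOF. Suppose that the admissible sets of a user $u$ violate the condition of Theorem 3. Since $I+b+c$ is admissible, $|I|+2\le B(u)$. So $I+a+b$ and $I+a+c$ fail because of their conflicts, and we have an obstruction of size at most $B(u)$.

Hence, if $B(u)<\beta(\tau(u))$ for all $u$, the user constraints form a direct sum of matroids on $E$. The item constraints form a partition matroid. Weighted matroid intersection then solves the problem.

Now take an obstruction of size at most $L$, and use the Type B system with $t=1$. The anchors of each user are a private copy of $I$, with each copy placed in the group of its original. Put all tokens in the group of $a$, all demands from $Y$ in the group of $b$, and all demands from $Z$ in the group of $c$.

Each user's neighbourhood is then a copy of $I+a+b+c$. So Lemma 1(i) applies, and Lemma 1(ii) applies to every feasible solution with $\sigma=0$. We get $\mathrm{OPT}=T$ in the Yes case and $\mathrm{OPT}\le T-\gamma m/2$ in the No case. Since $T\le3m(L+1)$, the relative gap is a positive constant. □

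### 5.2 Locating the Boundary

Let $g=h(r)$. This is the number of items that a second group can contribute once a first group has contributed $h$.

THEOREM 9. *For $\tau\le2$, $\beta(\tau)=\infty$. For $\tau\ge3$,*
$$h+g+1\le\beta(\tau)\le h+2r+3,$$
*and the lower bound is attained whenever $\lfloor(h+g)^2/4\rfloor\le\tau$. In particular, $\beta(\tau)=h+g+1$ for all $\tau\ge36$.*

PROOF. In an obstruction, $a$ and $b$ lie in different groups, since otherwise $I+a+c$ and $I+b+c$ would have equally many conflicts. Likewise, $a$ and $c$ lie in different groups.

*Small thresholds.* Comparing $I+a$ with $I+a+b$ shows that $I$ meets the group of $b$. Comparing $I+a+c$ with $I+b+c$ shows that $I$ has more items in the group of $a$ than in that of $b$. So $I+a$ has at least three items in one group, and $\tau\ge3$.

From now on let $\tau\ge3$. Then $g<h$, because $r\le h-1<\binom h2$.

*Upper bound.* Let $I$ have groups of sizes $h-1$, 1 and 1, to which $a$, $b$ and $c$ respectively belong, and $r$ further groups of size 2. The sets $I+a$ and $I+b+c$ have $\tau$ and $\tau-h+3\le\tau$ conflicts. The sets $I+a+b$ and $I+a+c$ have $\tau+1$. This is an obstruction of size $h+2r+3$.

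*Lower bound.* Moving an item into a group that is at least as large does not reduce the number of conflicts. Therefore:

$(\ast)$ A set of at most $h+g$ items, with at most $h$ in each group, has at most $\binom h2+\binom g2\le\tau$ conflicts.

In an obstruction, both $I+a$ and $I+b$ have at most $h$ items per group. So does $I+a+b$, as $a$ and $b$ lie in different groups. By $(\ast)$, $|I|+2\ge h+g+1$.

*Equality.* Put $\ell=h+g+1\le2h$ and $\kappa(p)=\binom p2+\binom{\ell-p}2$. We have $\kappa(h)>\tau$ by the definition of $g$. By hypothesis, $\kappa(\lceil\ell/2\rceil)=\lfloor(h+g)^2/4\rfloor\le\tau$. So some $p$ with $\lceil\ell/2\rceil<p\le h$ satisfies $\kappa(p-1)\le\tau<\kappa(p)$.

Let $I$ have two groups, of sizes $p-1$ and $\ell-p-1$. Put $a$ in the first and $b,c$ in the second. By $(\ast)$, $I+a$ has at most $\tau$ conflicts. The set $I+b+c$ has $\kappa(p-1)$ conflicts, while $I+a+b$ and $I+a+c$ have $\kappa(p)$. This is an obstruction of size $\ell$.

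*Large thresholds.* From $\tau\ge\binom h2+\binom g2$ we get
$$4\tau-(h+g)^2\ge(h-g)^2-2(h+g).$$
It suffices to show that the right side exceeds $-4$. For $h>g$, it increases with $h$ and decreases with $g$. If $\tau\ge36$, then $h\ge9$, so for $g\le4$ it is at least $25-26=-1$. For $g\ge5$ we have $h\ge\binom g2+1\ge2g+1$, so it is at least $g^2-4g-1>0$. □

By $(\ast)$, when $L\le h+g$ the threshold is equivalent to a cap of $h$ items per group. For larger $L$ it is not, as the counts $(h,g+1)$ show. So for $\tau\ge36$, and assuming P ≠ NP, T-WBM$(\tau,L)$ is polynomial-time solvable exactly when its threshold reduces to group caps of the kind used in [3]. For smaller $\tau$, the upper bound makes $\beta(\tau)$ computable by a finite search.

The complexity is not monotone in $\tau$. For lists of length $L=10$, the problem is APX-hard at $\tau=23$, polynomial for $24\le\tau\le27$, APX-hard again at $\tau=28$, and polynomial for all $\tau\ge29$.

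## 6. BEYOND T-WBM

Our approach does not depend on counting pairs (Section 6.1), but the assumption of transitivity cannot simply be dropped (Section 6.2).

### 6.1 Convex Measures of Repetition

THEOREM 10. *Let $\psi:\mathbb N\to\mathbb Q$ be convex, nondecreasing and polynomial-time computable, with $\psi(0)=0$. Replace each conflict constraint by $\sum_i\psi(n_i)\le\tau$. If $\psi(R)\le\tau$ for a given integer $R\ge2$, then ratio $1-1/R$ is achievable in polynomial time.*

*For $\psi(n)=n^p$ and $\tau=R^p$, with a fixed integer $p\ge2$, ratio $1-(1-\epsilon)/R$ is NP-hard for every $\epsilon\in(0,1)$ and every sufficiently large fixed $R$.*

PROOF. Interpolate $\psi$ linearly, and write $\Psi(d)=\sum_i\psi(d_i)$. Maximise weight over the fractional B-matchings whose load vectors satisfy $\Psi(d)\le\tau$. Scale by $1-1/R$ and apply Lemma 2.

Fix a user, with sorted loads $z=(1-1/R)d$. Define $j_i$ as in Theorem 6, and let $s_i$ be the slope of $\psi$ on $[j_i,j_i+1]$. This interval contains both $z_i$ and $n_i$. Writing $e_1$ for the first unit vector, Lemma 2(b) and convexity give
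$$\Psi(n)\le\Psi(z)+s_1\le\Psi(z+e_1)\le\Big(1-\frac1R\Big)\Psi(d)+\frac1R\Psi(Re_1)\le\tau .$$

For hardness, use the Type A system with $t=1$. Put all tokens in one group, with $R-1$ anchors per user, and make each demand a singleton group. Once $(R-1)^p+\Delta\le R^p$, both parts of Lemma 1 apply, with $\sigma=0$. Since $T\le(R+\Delta)|N|$, the calculation of Theorem 4 completes the proof. □

### 6.2 Star Conflict Graphs

A star becomes transitive after the deletion of a single item. Even so, large thresholds do not make it nearly solvable.

THEOREM 11. *There is a constant $c>0$ such that, for every fixed $\tau$, CA-WBM with threshold $\tau$ and a star as its conflict graph is NP-hard to approximate within $1-c$.*

PROOF. Apply Theorem 1 with $\epsilon=1/4$, and view the hypergraph as a Type A system. The users are $N$, each with degree bound equal to its degree. The centre of the star is adjacent to every user with weight 1, and has degree bound $|N|$. Each $f\in F$ contributes $t=4\tau+1$ leaves of degree bound 1, adjacent to the users in $f$ with weight $1/t$.

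In the Yes case, the users of a small vertex cover take all the leaves, and the others take the centre. The weight is at least $|F|+3|N|/4$.

In the No case, consider a feasible solution, and let $S$ be the set of users without the centre. Each other user holds at most $\tau$ leaves, and together these leaves weigh at most $|N|/4$. So the solution weighs at most
$$|F|+|N|-\operatorname{cost}(S)+|N|/4\le|F|+|N|/2 .$$
Since $|F|\le\Delta|N|$, we may take $c=1/(4\Delta+4)$. □

## 7. RELATED WORK

CA-WBM was introduced by Chen et al. [4], who showed that a greedy algorithm has ratio $1/(d+2)$ when the conflict graph has maximum degree $d$. Under transitive conflicts, this guarantee deteriorates with the size of the largest group. The later paper [3], from which our question arises, studies group caps and group budgets, but not a threshold shared across groups.

T-WBM is a separable assignment problem in the sense of Fleischer et al. [6]: make $B(v)$ copies of each item, and allow each user at most one of them. The single-user problem is solvable by dynamic programming, so their framework gives ratio $1-1/e\approx0.632$. This is the best earlier guarantee we know for general T-WBM.

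Other models of diverse matching use caps or penalties. Sankar et al. [12] study caps on possibly overlapping classes. Gupta et al. [7] consider disjoint cliques of conflicts with zero tolerance and a fairness objective. Ahmed et al. [1] place a quadratic measure of diversity in the objective. The closest model is that of Panda et al. [10], who minimise the total of convex group costs over all platforms, subject to a bound on utility, and obtain an additive guarantee through network flows. Our problem instead has a separate hard constraint at every user.

Lemma 2 adapts the rounding of Shmoys and Tardos [14] for generalised assignment, with groups sorted by load in place of jobs sorted by size. Theorem 6(ii) is the analogue of their additive guarantee. The Type B gadget follows the reductions from three-dimensional matching of Lenstra et al. [9] and of Chekuri and Khanna [2]. Such reductions lose an unspecified constant. The exact leading constant in Theorem 4 comes from the near-total gap of Dinur et al. [5].

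## 8. CONCLUSIONS

We studied CA-WBM with transitive conflicts and a shared threshold per user. The problem always admits an $11/13$-approximation. Unless P = NP, its best polynomial-time ratio is $1-(1+o(1))/\sqrt{2\tau}$ as $\tau$ grows. For fixed parameters it is either a matroid intersection problem or APX-hard. Our results are theoretical, and we have not evaluated the algorithms experimentally.

Two questions remain open. One is the exact value of $\alpha(\tau)$ for a fixed $\tau\ge3$. The other is the worst-case integrality ratio of (4), which we have placed between $11/13$ and $15/17$.
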